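# Optimal Robustness Bounds for Smoothed Unrolling in MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed unrolling (SMUG) stabilizes deep MRI reconstruction by applying randomized smoothing to the denoiser in each of $n$ unrolling steps. Its known robustness constant is a geometric sum in a parameter $L$, proportional to the denoiser's range divided by the noise level. This leaves open how robust SMUG really is. Under the same boundedness assumption, we determine the exact worst-case error for every forward operator, noise level, depth and perturbation. Step-dependent denoisers attain it at every depth, and one shared denoiser attains it in the deep limit. We then treat SMUG as implemented, with $T$ noise samples per step. For undersampled operators and $nT\le e^{cL^2}$, its optimal Wasserstein robustness constant has order $\min\{L^n,L\sqrt{nT}\}$, up to a factor $O(\sqrt{\log 2T})$ in a crossover window. Exponential growth with depth is therefore unavoidable for exact smoothing, while finite sampling turns it into square-root growth, whose leading constant we identify.

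## I. Introduction

Accelerated magnetic resonance imaging (MRI) recovers an image from incomplete measurements. Unrolled networks such as MoDL [1] alternate a learned denoiser with a data-consistency (DC) step. Deep reconstructors can, however, react strongly to small changes in the data [2].

Liang et al. [3] proposed SMUG, which applies randomized smoothing (RS) [4] to the denoiser at every step. Their main theorem bounds the effect of a measurement perturbation, assuming only that the denoiser is bounded. The bound grows exponentially with depth unless the noise level is comparable to the norm of a whole image. No matching lower bound was given.

Related work falls into three groups. A single smoothing operation is well understood [4]–[6], including refined certificates for regression [7]. Iterative reconstructors can be stabilized by imposing contractivity or monotonicity [8]–[10], which SMUG does not do. Finally, Gaussian composition [11] certifies adaptive sequences of noisy queries [12], [13]. Annamalai [14] showed that composition can be tight for the last iterate of private gradient descent, by storing a likelihood ratio in the iterate. We use both of these last ideas. They do not determine the robustness of SMUG, whose $T$ denoiser calls are bounded, do not communicate, and are merely averaged. In particular, the composition bound diverges as $T\to\infty$, which is the case studied in [3].

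### A. Contributions

- We replace the bound of [3] by the exact worst-case error. For undersampled MRI, the deep limit is Lipschitz above a critical noise level, exactly $1/2$-Hölder at that level, and discontinuous below it.
- We prove a bound for every sample size $T$ that passes from exponential to square-root growth in depth. Its square-root form also covers Weighted SMUG, for which [3] gives no guarantee.
- We construct shared denoisers that match both regimes. In the square-root regime the leading constants agree, even when $T$ is exponentially large in $L^2$.

### B. Paper Organization

Section II fixes notation and poses the questions, and Section III answers them. Section IV evaluates the bounds, and Section V discusses their limits. All proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Setup of MRI Reconstruction

We identify complex vectors with real vectors of twice the length. Norms are Euclidean or spectral. Let $A\ne0$ be the forward operator, $A^H$ its adjoint, and $\lambda>0$. The DC step maps data $y$ and a denoised image $z$ to
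$$\arg\min_x\ \|Ax-y\|^2+\lambda\|x-z\|^2=Gy+Wz,$$
where
$$G=(A^HA+\lambda I)^{-1}A^H,\qquad W=\lambda(A^HA+\lambda I)^{-1}.$$
Put $\alpha=\|W\|\le1$. We call $A$ *undersampled* if $\ker A\neq\{0\}$. Then $W$ is the identity on $\ker A$, so $\alpha=1$.

We assume $\|A\|^2+\lambda\ne1$, which holds if $\lambda=1$ or $\|A\|=1$. This is used only for lower bounds, through Lemma 3.

### B. Smoothed Unrolling

A denoiser $D$ is *admissible* if it is Borel and $\|D(x)\|\le R:=M/2$ for all $x$. SMUG starts at $x^0=A^Hy$ and iterates
$$z^k=\frac1T\sum_{i=1}^TD_k(x^k+\eta_{k,i}),\qquad x^{k+1}=Gy+Wz^k,\tag{1}$$
with independent $\eta_{k,i}\sim\mathcal N(0,\sigma^2I)$. We call the points $x^k+\eta_{k,i}$ *queries*. For $T=\infty$, the average is replaced by the expectation. The denoiser is *shared* if $D_k=D$ for all $k$. Weighted SMUG uses a convex combination whose weights depend on that step's queries.

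The analysis in [3] takes $T=\infty$, while its experiments use about ten samples. To cover both, define
$$\operatorname{err}_{n,T}(y,\delta)=\sup_{f\ 1\text{-Lipschitz}}\big|\mathbb Ef(x^n(y+\delta))-\mathbb Ef(x^n(y))\big|.$$
This is the Wasserstein-1 distance between the two outputs. For $T=\infty$ it equals $\|x^n(y+\delta)-x^n(y)\|$. For finite $T$ it bounds both the shift of the mean reconstruction and the change in expected distance to the ground truth.

Let $K_{n,T}$ be the supremum of $\operatorname{err}_{n,T}(y,\delta)/\|\delta\|$ over $y$, $\delta\neq0$, and **shared** admissible denoisers.

### C. The Known Robustness Bound

Set
$$L=\frac{M}{\sqrt{2\pi}\,\sigma},\qquad q=\alpha L.$$
For $\lambda=1$, Theorem 1 of [3] states that
$$K_{n,\infty}\le C_n:=\alpha\|A\|\sum_{j<n}q^j+\|A\|q^n.\tag{2}$$
We study three questions.

> **(Q1)** What is the exact worst-case error of SMUG with exact smoothing?
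>
> **(Q2)** How does finite sampling change the dependence on depth?
>
> **(Q3)** Can a shared denoiser attain the finite-sample bounds?

## III. Methodology

We write $v_0=A^H\delta$ and $v_k=G\delta$ for $k\ge1$. We assume $v_0\ne0$, since otherwise $\delta$ has no effect.

### A. Solution to (Q1): The exact worst-case error

Let $\Phi$ be the standard normal distribution function, and define
$$\omega(r)=M\Big(2\Phi\Big(\frac r{2\sigma}\Big)-1\Big),\qquad F(r)=\max_{\|u\|\le\omega(r)}\|G\delta+Wu\|.$$
Set $E_0=\|A^H\delta\|$ and $E_{k+1}=F(E_k)$, writing $E_k(\delta)$ when needed.

Let $s_i$ be the nonzero singular values of $A$, and let $\delta_i$ be the coordinates of $\delta$ along the corresponding left singular vectors. Put
$$\Gamma^2=\sum_i\frac{\delta_i^2}{s_i^2+2\lambda},\qquad \gamma=(s_{\min}^2+2\lambda)^{-1/2},$$
so that $\Gamma\le\gamma\|\delta\|$.

**Theorem 1.** *Let $T=\infty$.*

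*(a) For every $y$ and $n$, the maximum of $\operatorname{err}_{n,\infty}(y,\delta)$ over admissible $D_0,\dots,D_{n-1}$ equals $E_n$.*

*(b) The sequence $E_n$ converges to the unique fixed point $E_\infty$ of $F$. For some $y$ and one shared admissible denoiser, $\operatorname{err}_{n,\infty}(y,\delta)\to E_\infty$.*

*(c) If $\lambda=1$, then $E_n\le C_n\|\delta\|$. For every $\lambda$,*
$$E_n^2\le L^{2n}\|A^H\delta\|^2+\Gamma^2\sum_{j<n}L^{2j}.\tag{3}$$

For undersampled $A$ with $\|A\|=\lambda=1$, the constant (2) is the $\ell_1$ norm of $(1,L,\dots,L^n)$. The constant in (3) is less than its $\ell_2$ norm. The reason is that errors pass undamped through the DC step only in $\ker A$, whereas new errors enter orthogonally to $\ker A$.

**Corollary 1.** *Let $A$ be undersampled, fix $\delta$, and let $t\downarrow0$.*

*(i) If $L<1$, then $E_\infty(t\delta)\le t\Gamma/\sqrt{1-L^2}$. The ratio of the two sides tends to one if $L>\lambda/(s_{\min}^2+\lambda)$.*

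*(ii) If $L=1$, then $E_\infty(t\delta)\sim(12\sigma^2\Gamma^2)^{1/4}\sqrt t$, and*
$$\|G\|\sqrt{n/e}\le K_{n,\infty}\le\sqrt{\|A\|^2+n\gamma^2}.$$

*(iii) If $L>1$, then $E_\infty(t\delta)$ tends to the positive root of $\omega(r)=r$, and*
$$\|A\|L^n\le K_{n,\infty}\le L^n\sqrt{\|A\|^2+\gamma^2/(L^2-1)}.$$

Thus the factor $(1-L)^{-1}$ in (2) becomes $(1-L^2)^{-1/2}$, and linear growth at $L=1$ becomes $\sqrt n$. For the equilibrium of a contraction, the order $(1-L)^{-1/2}$ also follows from the classical Tikhonov-type estimate (cf. [16]). Theorem 1 supplies the exact value and needs no contraction. Part (iii) shows that no analysis can remove the exponential from (2) when $T=\infty$.

### B. Solution to (Q2): Finitely many noise samples

Let $V_\ell=(\sum_{k<\ell}\|v_k\|^2)^{1/2}$, with $V_0=0$.

**Theorem 2.** *For admissible denoisers, $T<\infty$, $n\geq1$, and every $0\le\ell\le n$,*
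$$\operatorname{err}_{n,T}(y,\delta)\le\|G\delta\|+q\sqrt T\,V_\ell+\sum_{k=\ell}^{n-1}q^{n-k}\|v_k\|.\tag{4}$$
*The case $\ell=n$ also holds for Weighted SMUG with arbitrary Borel weights.*

Taking $\ell=0$ extends (2) to every $T$. Taking $\ell=n$ gives
$$K_{n,T}\le\|G\|+q\sqrt{T\big(\|A\|^2+(n-1)\|G\|^2\big)}.\tag{5}$$
The endpoint (5) can also be derived from Gaussian composition [11], [13]. The observation behind it is that, given the earlier queries, the perturbation shifts a query by exactly $v_k$, however unstable the denoiser is.

The standard total-variation contraction for Gaussian kernels with bounded input (see [15]) further gives $\sup_nK_{n,T}<\infty$ for every $\sigma>0$ and $T<\infty$. We include the short argument in Appendix B. Some restriction on depth is therefore necessary in the next theorem.

### C. Answer to (Q3): Optimality with a shared denoiser

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$, $\lambda$ and $\|A\|$, with the following property. Suppose $2nT\le e^{cL^2/6}$, and let $m$ be the least positive integer such that*
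$$T\le(cL^2/m)^m.$$
*Then $m\le\lceil\ln 2T\rceil$, and the following hold.*

*(a) If $A$ is undersampled, then*
$$K_{n,T}\ge\frac{\|A\|}{400}\min\{L^n,L\sqrt T\}.$$

*(b) If $n>m$ and $\dim\ker A\ge m+300\ln(2n+1)$, then for every unit vector $\delta$,*
$$K_{n,T}\ge(1-\varepsilon)L\sqrt T\,V_{n-m}.$$

**Corollary 2.** *Take $\varepsilon=1/2$. Assume $2nT\le e^{cL^2/6}$ and $\dim\ker A\ge m+300\ln(2n+1)$. With $\Lambda=\min\{L^n,L\sqrt{nT}\}$,*
$$c_1\Lambda/\sqrt m\le K_{n,T}\le c_2\Lambda,$$
*where $c_1,c_2>0$ depend only on $\lambda$ and $\|A\|$. The factor $\sqrt m$ can be dropped if $n\ge2m$ or $L^{n-1}\le\sqrt T$.*

For $T\le cL^2$ we have $m=1$, so the order is determined at every depth in this range. The leading constant is determined as well. Suppose $\lambda$, $\|A\|$ and $\|G\|$ are fixed, the dimension condition holds, $\ln(2nT)=o(L^2)$, and $n/\ln 2T\to\infty$. Then (5) and Theorem 3(b) give
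$$K_{n,T}=(1+o(1))\,\|G\|\,L\sqrt{nT}.$$

The construction for (b) follows the idea in [14] of keeping a running test statistic in the iterate. Two further devices are needed here. One is a bounded encoding of that statistic that survives the averaging of $T$ disagreeing copies. The other is an amplifier that recovers a signal of size $T^{-1/2}$, which may be too weak for any single query to read.

## IV. Numerical Illustration

We evaluate the formulas for single-coil Cartesian undersampling, where $AA^H=I$, with $\lambda=1$. No network is trained. Here $\|G\|=1/2$ and $\gamma^2=1/3$. A $320\times320$ complex image with real and imaginary parts clipped to $[-1,1]$, smoothed at $\sigma=0.01$, has $L\approx3.6\times10^4$.

| $L$ | $n$ | $T$ | $C_n$ from (2) | Bound (3) or (5) |
|---|---|---|---|---|
| $0.99$ | $\to\infty$ | $\infty$ | $100$ | $4.1$ |
| $1$ | $100$ | $\infty$ | $101$ | $5.9$ |
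| $3.6\times10^4$ | $8$ | $\infty$ | $2.9\times10^{36}$ | $2.9\times10^{36}$ |
| $3.6\times10^4$ | $8$ | $10$ | $2.9\times10^{36}$ | $1.9\times10^5$ |
| $3.6\times10^4$ | $16$ | $10$ | $8\times10^{72}$ | $2.5\times10^5$ |

By Corollary 1, the first and third rows cannot be improved at the displayed precision.

## V. Discussion and Conclusion

We determined the exact worst-case error of SMUG and the way finite sampling changes its growth with depth. The results have four limits.

1. For a shared denoiser and $T=\infty$, exactness is proved in the deep limit. At finite depth we have the two-sided bounds of Corollary 1.
2. A factor $\sqrt m$ remains in the crossover window of Corollary 2.
3. The finite-sample guarantee concerns the output distribution. It requires fresh noise that is independent of the perturbation.
4. The constants remain too large to serve as practical certificates. The lower bounds show that a better order requires more information about the denoiser than boundedness.

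## Appendix A. Proof of Theorem 1

### A. Preliminaries

The function $\omega$ is increasing and strictly concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(r)\le\min\{Lr,M\}$. Near zero,
$$\omega(r)=Lr\big(1-r^2/(24\sigma^2)+O(r^4)\big).\tag{6}$$
The first lemma is standard [4]–[6].

**Lemma 1.** *Let $D$ be admissible and $g(x)=\mathbb ED(x+\eta)$. Then $\|g(x)-g(x')\|\le\omega(\|x-x'\|)$. If $D(x)=Rb\operatorname{sgn}\langle p,x-\bar x\rangle$ for unit vectors $b,p$, and $\langle p,\Delta\rangle\ge0$, then*
$$g(\bar x\pm\Delta/2)=\pm\tfrac12\,\omega(\langle p,\Delta\rangle)\,b.$$

*Proof.* The Gaussian densities centered at $x$ and $x'$ have $L^1$ distance $2(2\Phi(\|x-x'\|/2\sigma)-1)$. Multiplying by $R$ gives the first claim. The second follows from $\mathbb E\operatorname{sgn}(h+\langle p,\eta\rangle)=2\Phi(h/\sigma)-1$. ∎

In the right singular basis, $G\delta$ has coordinates $g_i=s_i\delta_i/(s_i^2+\lambda)$. On these coordinates $W$ multiplies by $w_i=\lambda/(s_i^2+\lambda)<1$. Define $u^*\perp\ker A$ by $u_i^*=w_ig_i/(1-w_i^2)$.

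**Lemma 2.** *We have $F(r)^2\le\omega(r)^2+\Gamma^2$. Equality holds if $A$ is undersampled and $\omega(r)\ge\|u^*\|$.*

*Proof.* Since $g_i^2/(1-w_i^2)=\delta_i^2/(s_i^2+2\lambda)$, completing squares gives
$$\|G\delta+Wu\|^2=\|u\|^2+\Gamma^2-\sum_i(1-w_i^2)(u_i-u_i^*)^2.$$
For equality, add to $u^*$ a vector of $\ker A$ that brings its norm to $\omega(r)$. ∎

**Lemma 3.** *For $T\le\infty$, the supremum $K_{n,T}$ is unchanged if we allow sequences $(D_0,D_1,D_1,\dots)$ of admissible denoisers.*

*Proof.* As $\|A\|^2+\lambda\ne1$, there is $y_0$ such that $a=A^Hy_0$ and $b=Gy_0$ differ. For $t>0$, let $D(x)=D_0(x-ta)$ if $x$ is closer to $ta$ than to $tb$, and let $D(x)=D_1(x-tb)$ otherwise.

Run (1) with this shared denoiser on $y+ty_0$. The vectors $x^0-ta$ and $x^k-tb$, $k\ge1$, stay in a bounded set independent of $t$. Hence each query falls in its intended half-space with probability tending to one as $t\to\infty$.

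For finite $T$, the translated run therefore equals the run of $(D_0,D_1,D_1,\dots)$ on $y$ with probability tending to one. For $T=\infty$, it converges to that run by induction and Lemma 1. The same holds for $y+\delta$. The translated outputs are uniformly bounded and the error is translation invariant, so the errors converge. ∎

### B. Proof of Theorem 1

Let $\Delta_k=x^k(y+\delta)-x^k(y)$.

**(a)** By Lemma 1, $\Delta_{k+1}=G\delta+Wu$ with $\|u\|\le\omega(\|\Delta_k\|)$. Since $F$ is nondecreasing, induction gives $\|\Delta_n\|\le E_n$.

For equality, put $\bar x_0=A^H(y+\delta/2)$ and $\bar x_k=G(y+\delta/2)$ for $k\ge1$. Suppose the two iterates are $\bar x_k\pm\Delta_k/2$ with $\|\Delta_k\|=E_k>0$, as they are for $k=0$. By convexity, some maximizer $u_k$ in $F(E_k)$ has norm $\omega(E_k)$. Take
$$D_k(x)=R\frac{u_k}{\|u_k\|}\operatorname{sgn}\langle\Delta_k,x-\bar x_k\rangle.$$
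By Lemma 1 the smoothed outputs are $\pm u_k/2$. The next iterates are $\bar x_{k+1}\pm(G\delta+Wu_k)/2$, which continues the induction.

**(b)** By duality,
$$F(r)=\max_{\|p\|=1}F_p(r),\qquad F_p(r)=|\langle p,G\delta\rangle|+\|Wp\|\,\omega(r).$$
The map $F$ is continuous, nondecreasing and bounded, and $F(0)>0$. Each $F_p(r)/r$ is strictly decreasing and the maximum is attained, so $F(r)/r$ is strictly decreasing. Thus $F$ has one fixed point $E_\infty$, and every orbit in $[0,\infty)$ converges monotonically to it.

Let $p$ attain the maximum at $r=E_\infty$. Changing the signs of its singular coordinates preserves $\|Wp\|$, so we may assume $p_i\delta_i\ge0$ for all $i$. Then $\langle p,A^H\delta\rangle\ge0$.

Moreover, $\langle p,G\delta\rangle>0$. Otherwise $p_i=0$ for some $i$ with $\delta_i\ne0$. Rotating $p$ by a small angle $\vartheta$ toward that coordinate would raise the first term of $F_p$ by $|g_i|\sin\vartheta$ and change the second by $O(\vartheta^2)$, contradicting maximality.

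Take $y=-\delta/2$ and
$$D(x)=R\frac{Wp}{\|Wp\|}\operatorname{sgn}\langle p,x\rangle.\tag{7}$$
The iterates are $\pm\Delta_k/2$. By Lemma 1, $h_k=\langle p,\Delta_k\rangle$ satisfies $h_0\ge0$ and $h_{k+1}=F_p(h_k)$. The map $F_p$ has the properties listed for $F$, and it fixes $E_\infty$. Hence $h_n\to E_\infty$. The claim follows from $h_n\le\|\Delta_n\|\le E_n$.

**(c)** We have $E_{k+1}\le\|G\delta\|+qE_k$, and $\|G\|\le\alpha\|A\|$ when $\lambda=1$. This gives the first claim. Lemma 2 gives $E_{k+1}^2\le L^2E_k^2+\Gamma^2$, and hence (3). ∎

### C. Proof of Corollary 1

Let $r_t$ be the positive solution of $r^2=\omega(r)^2+t^2\Gamma^2$. It is unique because the right side divided by $r^2$ is strictly decreasing. By Lemma 2, $E_\infty(t\delta)\le r_t$, with equality if
$$\omega(r_t)\ge t\|u^*\|.\tag{8}$$

If $L<1$, then $r_t\le t\Gamma/\sqrt{1-L^2}$, and the ratio tends to one by (6). With $w=\max_iw_i$, we have $\|u^*\|\le w\Gamma/\sqrt{1-w^2}$. So (8) holds for small $t$ when $L>w$.

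If $L=1$, then $r_t\to0$, and (6) gives $r_t^4/(12\sigma^2)\sim t^2\Gamma^2$. If $L>1$, then $r_t$ tends to the positive root of $\omega(r)=r$. In both cases (8) holds for small $t$.

The upper bounds on $K_{n,\infty}$ follow from (3). For the lower bounds, fix a unit vector $\mathbf e\in\ker A$.

For (ii), use (7) with $p=\sqrt{1-1/n}\,\mathbf e+G\delta/(\sqrt n\|G\delta\|)$ and data $\pm t\delta/2$. Then $h_0\ge0$, and linearizing the recursion for $h_k$ gives
$$\lim_{t\downarrow0}\frac{h_n}t\ge\frac{\|G\delta\|}{\sqrt n}\sum_{j<n}(1-1/n)^{j/2}\ge\|G\delta\|\sqrt{n/e}.$$

For (iii), apply Lemma 3 with
$$D_0(x)=R\,\mathbf e\operatorname{sgn}\langle v_0,x\rangle,\qquad D_1(x)=R\,\mathbf e\operatorname{sgn}\langle\mathbf e,x\rangle.\tag{9}$$
On data $\pm t\delta/2$, the quantity $\langle\mathbf e,\Delta_n\rangle$ is the $n$-fold iterate of $\omega$ at $t\|v_0\|$. This is asymptotic to $L^nt\|v_0\|$. In both cases, maximize over unit vectors $\delta$. ∎

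## Appendix B. Proof of Theorem 2

### A. Preliminaries

Let $\mathcal B$ be the closed ball of radius $R$ about zero, which contains every $z^k$. Write $\mathbb E_t$ for expectation under data $y+t\delta$, and put
$$S_k=\sigma^{-2}\sum_i\langle v_k,\eta_{k,i}\rangle,\qquad S=\sum_{k<n}S_k.$$
The next identity is the likelihood-ratio derivative formula [17].

**Lemma 4.** *For bounded Borel $h$ on $\mathcal B$,*
$$\frac d{dt}\mathbb E_th(z^{n-1})=\mathbb E_t[h(z^{n-1})S].$$
*This also holds for Weighted SMUG.*

*Proof.* Each $z^k$ is a function of the queries of step $k$, and that function does not depend on $t$. Given the earlier queries, those of step $k$ are independent Gaussians. Their mean is $A^Hy+tv_0$ for $k=0$, and $Gy+Wz^{k-1}+tv_k$ for $k\ge1$.

The likelihood ratio of all queries, at parameter $t+t'$ against $t$, is therefore $\exp(t'S-t'^2TV_n^2/(2\sigma^2))$. Since $S$ is Gaussian, we may differentiate under the expectation at $t'=0$. ∎

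**Lemma 5.** *Let $\psi$ be $\beta$-Lipschitz on $\mathcal B$, and let $z=T^{-1}\sum_iD(x+\eta_i)$ with $D$ admissible. Then for every $v$,*
$$\sigma^{-2}\Big|\mathbb E\Big[\psi(z)\sum_i\langle v,\eta_i\rangle\Big]\Big|\le\beta L\|v\|.$$
*Consequently, $x\mapsto\mathbb E\psi(z)$ is $\beta L$-Lipschitz.*

*Proof.* In the $i$-th term, subtract $\psi(T^{-1}\sum_{j\ne i}D(x+\eta_j))$. This quantity is independent of $\eta_i$ and differs from $\psi(z)$ by at most $\beta R/T$. Now use $\mathbb E|\langle v,\eta_i\rangle|=\sigma\|v\|\sqrt{2/\pi}$. The left side of the inequality is the absolute derivative of $\mathbb E\psi(z)$ in direction $v$, which gives the last claim. ∎

### B. Proof of Theorem 2

Let $f$ be 1-Lipschitz. Then $h(z)=f(Gy+Wz)$ is $\alpha$-Lipschitz, and Lemma 4 gives
$$|\mathbb Ef(x^n(y+\delta))-\mathbb Ef(x^n(y))|\le\|G\delta\|+\sup_{0\le t\le1}\big|\mathbb E_t[h(z^{n-1})S]\big|.$$

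*Steps before $\ell$.* The sum $\sum_{k<\ell}S_k$ is centered Gaussian with standard deviation $\sqrt TV_\ell/\sigma$. Also $|h-h(0)|\le\alpha R$ on $\mathcal B$. These steps therefore contribute at most
$$\alpha R\sqrt{2/\pi}\,\sqrt TV_\ell/\sigma=q\sqrt TV_\ell.$$
This proves the case $\ell=n$, including for Weighted SMUG.

*Steps from $\ell$ on.* Let $h_k(z)$ be the expectation of $h(z^{n-1})$ when the chain with data $y+t\delta$ is restarted at $z^k=z$. Then $h_{n-1}=h$. Lemma 5 and $\|W\|=\alpha$ show, by backward induction, that $h_k$ is $\alpha q^{n-1-k}$-Lipschitz. The Markov property and Lemma 5, applied conditionally on $x^k$, give
$$|\mathbb E_t[h(z^{n-1})S_k]|=|\mathbb E_t[h_k(z^k)S_k]|\le q^{n-k}\|v_k\|.$$
Summing proves (4). ∎

For the remark following (5), note that two values of $z^{k-1}$ produce query laws within total variation $\kappa=2\Phi(\alpha M\sqrt T/2\sigma)-1<1$. Thus $h_k$ has oscillation at most $\alpha M\kappa^{n-1-k}$. Step $k$ then contributes at most $\kappa^{n-1-k}q\sqrt T\|v_k\|$, and the sum is bounded uniformly in $n$.

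## Appendix C. Proof of Theorem 3

### A. Preliminaries

By rescaling images and data, we take $\sigma=1$, so $R=L\sqrt{\pi/2}$. The hypothesis implies $L^2\ge1/c$. The integer $m'=\lceil\ln2T\rceil$ satisfies $m'\le2\ln2T\le cL^2/3$. Hence $(cL^2/m')^{m'}\ge T$, and $m\le m'$.

Let $\phi=2\Phi-1$. This function is odd and is concave on $[0,\infty)$. Concavity and Taylor's formula give
$$\phi(u)\ge\tfrac23\min\{u,1\}\quad(u\ge0),\qquad |R\phi(u)-Lu|\le\tfrac13Lu^2\quad(u\in\mathbb R).\tag{10}$$

### B. Proof of Theorem 3(a)

Take $c\le1/80000$, so that $L\ge2$. By Lemma 3 we may use the denoisers (9). Compare data $0$ and $\delta$, where $\|A^H\delta\|=\|A\|\|\delta\|=a:=T^{-1/2}$.

For data $\delta$, put $Y_0=a$ and $Y_j=\langle\mathbf e,x^j\rangle$ for $j\ge1$. Then
$$Y_{j+1}=\frac RT\sum_i\operatorname{sgn}(Y_j+\xi_{j,i}),$$
with independent standard normal $\xi_{j,i}$. For data $0$, the chain starts at zero and has mean zero by symmetry. Hence $K_{n,T}\ge\|A\|\,\mathbb EY_n/a$.

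*Growth.* We have $\mathbb EY_{j+1}^2\le L^2\mathbb EY_j^2+R^2/T$ and $R^2/(L^2-1)<3$. Therefore $\mathbb EY_j^2\le4L^{2j}a^2$. Let $k\ge0$ be least with $b:=L^ka>1/6$. For $j\le k$, (10) gives
$$\mathbb EY_j\ge L^j\Big(a-\tfrac43a^2\sum_{i<j}L^i\Big)\ge\tfrac12L^ja.$$
This proves the claim if $n\le k$.

*Saturation.* Suppose $n>k$. On $(0,\infty)$, let $\mu_j$ be the law of $Y_j$ minus the law of $-Y_j$. The transition probabilities satisfy $P(-u,-u')=P(u,u')$, so
$$\mu_{j+1}(u')=\sum_{u>0}\mu_j(u)\,[P(u,u')-P(u,-u')].$$
The bracket is nonnegative for $u,u'>0$, since each sign is positive with probability $\Phi(u)>1/2$. Thus each $\mu_j$ is a nonnegative measure of mass at most one, and $\mathbb E\psi(Y_j)=\int\psi\,d\mu_j$ for odd $\psi$.

By Cauchy–Schwarz and (10),
$$\frac{\mathbb EY_{k+1}}R=\int\phi\,d\mu_k\ge\frac{(\int u\,d\mu_k)^2}{\frac32\int(u+u^2)\,d\mu_k}\ge\frac{b^2/4}{\frac32(2b+4b^2)}\ge\frac1{96}.$$
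It follows that $\mu_{k+1}([R/200,R])\ge1/200$. For $u\ge R/200$,
$$P(u,R)-P(u,-R)\ge1-2T\Phi(-R/200).$$
The hypothesis gives $2nT\Phi(-R/200)\le1/2$. Therefore $\mu_n(\{R\})\ge1/400$ if $n>k+1$. For every $n>k$ in the stated range, we obtain $\mathbb EY_n\ge R/400\ge L/400$. ∎

### C. Proof of Theorem 3(b)

We prove $K_{n,T}\|\delta\|\ge(1-\varepsilon)L\sqrt TV_{n-m}$, which is homogeneous in $\delta$. Normalize so that $\max\{\|v_0\|,\|v_1\|\}=1$. The singular value decomposition shows that both norms are then at least $\nu=\min\{\lambda,(\lambda+\|A\|^2)^{-1}\}$.

**Step 1: Parameters.** Choose $\zeta\in(0,1/4)$ such that
$$\sqrt{1-16\zeta^2}\,\big(\sqrt{2/\pi}-\sqrt{20\zeta}-\zeta\big)\ge(1-\varepsilon)\sqrt{2/\pi}.\tag{11}$$
Choose $B\ge1$ so that the clipping map $\chi$ onto $[-B,B]$ satisfies $\|\chi(\xi)-\xi\|_{L^2}\le\zeta^2/2$ for standard normal $\xi$. Choose $H\ge1$ with $\Phi(-H)\le\zeta$. Put
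$$\theta=\frac{\zeta\nu}{4B},\qquad r=\zeta R,\qquad \rho=\frac r{\sqrt m},\qquad b_j=\frac{\theta\rho}{\sqrt T}\Big(\frac\rho{4H}\Big)^j.$$
The definition of $m$ implies $r\ge\rho\ge\zeta/\sqrt c$ and $\sqrt T\le(\sqrt c\,\rho/\zeta)^m$. So for small enough $c$,
$$\frac{4B}{r\nu}\le\frac{\zeta^2}2,\qquad\rho\ge8H,\qquad\frac{32H^2}{\theta^2\rho^2}\le\zeta,\qquad b_{m-1}\ge H.\tag{12}$$
Keeping $\rho$ fixed, decrease $m$ to the least positive integer with $b_{m-1}\ge H$. This can only increase $V_{n-m}$. Now $b_j<H$ for $j<m-1$. Set $\ell=n-m$.

**Step 2: The denoiser.** Let $d_0=\lceil256\ln(2n+1)\rceil$. There are unit vectors $\mathbf c_{-n},\dots,\mathbf c_n\in\mathbb R^{d_0}$ with pairwise inner products at most $1/8$ in absolute value. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-d_0/128}$, and a union bound applies.

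Choose the following orthonormal coordinates in $\ker A$:

- a flag $x_{\rm f}$;
- a coarse block $x_{\rm c}\in\mathbb R^{d_0}$;
- three fine coordinates $x_{[j]}$, indexed by residues modulo 3;
- amplifier coordinates $a_1(x),\dots,a_m(x)$.

The dimension hypothesis provides enough room. Define $D(x)$ in three stages.

*Read.* Let $J(x)$ be the smallest maximizer of $\langle\mathbf c_j,x_{\rm c}\rangle$. If $x_{\rm f}<r/2$, set $\hat\tau=0$ and $v=v_0$. Otherwise set $\hat\tau=J+x_{[J]}/r$ and $v=v_1$.

*Update.* Set
$$\tau=\hat\tau+\frac{\|v\|}{4B}\,\chi\Big(\frac{\langle v,x\rangle}{\|v\|}\Big).$$

*Write.* The output has flag $r$. Its coarse block is $r\mathbf c_{\lfloor\tau\rfloor}$, or zero if that index is out of range. Its fine coordinate $[j]$ is $r$ times the representative of $\tau-j$ modulo 3 in $[-1,2)$. Its amplifier coordinates are
$$\rho_1\operatorname{sgn}\hat\tau,\quad \rho_2\operatorname{sgn}a_1(x),\quad\dots,\quad\rho_m\operatorname{sgn}a_{m-1}(x),$$
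where $\rho_j=\rho$ for $j<m$ and $\rho_m=R\sqrt{1-16\zeta^2}$. All other coordinates are zero.

We have $\|D(x)\|^2\le(1+1+12+1)r^2+\rho_m^2\le R^2$, so $D$ is admissible.

**Step 3: The tally survives averaging.** Run SMUG at $y=0$. Then $x^0=0$ and $x^{k+1}=z^k\in\ker A$. In particular, $\langle v_k,x^k+\eta_{k,i}\rangle=\langle v_k,\eta_{k,i}\rangle$.

Let $\Omega$ be the event that, for every noise vector, the flag, the fine coordinates, and all inner products of the coarse block with the $\mathbf c_j$ have absolute value below $r/8$. Then
$$\mathbb P(\Omega^c)\le2nT(2n+5)e^{-r^2/128}.\tag{13}$$

Put $\xi_{0,i}=0$. For $k\ge1$, let $\xi_{k,i}$ be coordinate $[J]$ of $\eta_{k,i}$, where $J=J(x^k+\eta_{k,i})$. The index $J$ does not depend on the fine noise of step $k$. Thus, given the past and all non-fine noise of that step, $\xi_{k,1},\dots,\xi_{k,T}$ are independent standard normal variables.

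Let $\hat\tau_{k,i}$ and $\tau_{k,i}$ be the values computed at query $(k,i)$. Put $\bar\tau_k=T^{-1}\sum_i\tau_{k,i}$ and $\bar\tau_{-1}=0$. We claim that on $\Omega$, step $k$ uses $v=v_k$ and
$$\hat\tau_{k,i}=\bar\tau_{k-1}+\xi_{k,i}/r.\tag{14}$$

The flag of $x^k$ is $0$ for $k=0$ and $r$ afterwards, so it is read correctly on $\Omega$. This gives $v=v_k$, and it gives (14) for $k=0$.

Suppose (14) holds through step $k$. Then $|\tau_{k,i}-\bar\tau_{k-1}|\le3/8$ and $|\tau_{k,i}|\le3(k+1)/8$. The floors $\lfloor\tau_{k,i}\rfloor$ therefore lie in $[-n,n]$ and take at most two consecutive values.

The codeword of the most frequent floor has inner product at least $7r/16$ with $z^k_{\rm c}$. An unused codeword has inner product at most $r/8$. Since the noise changes each by less than $r/8$, every index $J$ read at step $k+1$ is one of these floors. Hence $\tau_{k,i}-J\in[-1,2)$ for all $i$, and $z^k_{[J]}=r(\bar\tau_k-J)$. This proves (14) at step $k+1$.

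Averaging the updates and summing over $k<\ell$ shows that, on $\Omega$,
$$4BT\bar\tau_{\ell-1}=\tilde S:=\sum_{k<\ell}\sum_i\Big[\|v_k\|\,\chi\Big(\frac{\langle v_k,\eta_{k,i}\rangle}{\|v_k\|}\Big)+\frac{4B}r\xi_{k,i}\Big].$$
This formula defines $\tilde S$ on the whole probability space.

The variable $S'=\sum_{k<\ell}S_k$ is centered Gaussian with standard deviation $\Sigma=\sqrt TV_\ell\ge\nu\sqrt{\ell T}$. The clipping errors are independent and centered, and the $\xi_{k,i}$ are uncorrelated and centered. So (12) gives $\|\tilde S-S'\|_{L^2}\le\zeta^2\Sigma$.

Let $\varsigma=\operatorname{sgn}S'$. We have $\mathbb P(|S'|<2\zeta\Sigma)\le2\zeta$ and $\mathbb P(|\tilde S-S'|>\zeta\Sigma)\le\zeta^2$. Therefore
$$\mathbb P(\varsigma\tilde S\ge\zeta\Sigma)\ge1-3\zeta.\tag{15}$$

**Step 4: Amplification.** Put $\xi'_{1,i}=\xi_{\ell,i}$, and $\xi'_{j,i}=a_{j-1}(\eta_{\ell+j-1,i})$ for $2\le j\le m$. Given the noise before step $\ell$, these are independent standard normal variables, and they are independent of $S-S'$. On the whole probability space, define
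$$Y_0=\frac{r\tilde S}{4BT},\qquad U_j=\frac1T\sum_i\operatorname{sgn}(Y_{j-1}+\xi'_{j,i}),\qquad Y_j=\rho U_j.$$
On $\Omega$, (14) and induction give $a_j(z^{\ell+j-1})=\rho_jU_j$. In particular, $a_m(z^{n-1})=\rho_mU_m$ there.

The event in (15) implies $\varsigma Y_0\ge b_0$. Suppose $j<m-1$ and $\varsigma Y_j\ge b_j$. Given $\varsigma,Y_0,\dots,Y_j$, the variable $\varsigma U_{j+1}$ has variance at most $1/T$. Its mean is at least $\phi(b_j)\ge b_j/(2H)$, because $b_j<H$. By Chebyshev's inequality, the conditional probability that $\varsigma Y_{j+1}<b_{j+1}$ is at most $16H^2/(Tb_j^2)$.

By (12) these probabilities sum to at most $\zeta$. Thus $\varsigma Y_{m-1}\ge H$ with probability at least $1-4\zeta$. On that event, the conditional mean of $1-\varsigma U_m$ is at most $2\zeta$. It follows that $\mathbb E|U_m-\varsigma|\le10\zeta$, and so $\mathbb E|U_m-\varsigma|^2\le20\zeta$.

Since $U_m$ is independent of $S-S'$, Cauchy–Schwarz gives
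$$\mathbb E[U_mS]=\mathbb E[U_mS']\ge\Sigma\big(\sqrt{2/\pi}-\sqrt{20\zeta}\big).$$

**Step 5: The derivative.** We have $\mathbb ES^2\le nT$. By (13),
$$\big|\mathbb E[(a_m(z^{n-1})-\rho_mU_m)S]\big|\le2\rho_m\sqrt{14(nT)^3e^{-\zeta^2L^2/128}}.$$
Since $nT\le e^{cL^2/6}$ and $L^2\ge1/c$, this is at most $\rho_m\zeta\nu\le\rho_m\zeta\Sigma$ for small enough $c$.

For data $t\delta$, we have $a_m(x^n)=a_m(z^{n-1})$, because $G\delta\perp\ker A$. Lemma 4 and (11) now give
$$\frac d{dt}\,\mathbb E\,a_m(x^n(t\delta))\Big|_{t=0}\ge\rho_m\Sigma\big(\sqrt{2/\pi}-\sqrt{20\zeta}-\zeta\big)\ge(1-\varepsilon)L\sqrt TV_\ell.$$
The coordinate $a_m$ is 1-Lipschitz, so the left side is at most $K_{n,T}\|\delta\|$. ∎

### D. Proof of Corollary 2

Since $q=L\ge2$, the upper bound follows from (4) with $\ell=0$ and $\ell=n$.

If $n\ge2m$, apply Theorem 3(b) to a top left singular vector $\delta$. Both $\|v_0\|$ and $\|v_1\|$ then depend only on $\|A\|$ and $\lambda$, so $V_{n-m}$ is at least a constant times $\sqrt n$.

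The other cases follow from Theorem 3(a). The quantity $\min\{L^n,L\sqrt T\}$ is at least $\Lambda/\sqrt{2m}$ when $n<2m$, and it equals $\Lambda$ when $L^{n-1}\le\sqrt T$. ∎

## References

[1] H. K. Aggarwal, M. P. Mani, and M. Jacob, "MoDL: Model-based deep learning architecture for inverse problems," *IEEE Trans. Med. Imaging*, vol. 38, 2019.

[2] V. Antun, F. Renna, C. Poon, B. Adcock, and A. C. Hansen, "On instabilities of deep learning in image reconstruction and the potential costs of AI," *PNAS*, vol. 117, 2020.

[3] S. Liang, V. H. M. Nguyen, J. Jia, I. Alkhouri, S. Liu, and S. Ravishankar, "Robust MRI reconstruction by smoothed unrolling (SMUG)," arXiv:2312.07784.

[4] J. Cohen, E. Rosenfeld, and J. Z. Kolter, "Certified adversarial robustness via randomized smoothing," *ICML*, 2019.

[5] H. Salman et al., "Provably robust deep learning via adversarially trained smoothed classifiers," *NeurIPS*, 2019.

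[6] A. Wolf, "Making medical image reconstruction adversarially robust," technical report, 2019.

[7] J. Zhang and N. Frank, "Higher-order certified robustness for regression," arXiv:2607.05536.

[8] A. Pramanik, M. B. Zimmerman, and M. Jacob, "Memory-efficient model-based deep learning with convergence and robustness guarantees," arXiv:2206.04797.

[9] S. Ducotterd et al., "Improving Lipschitz-constrained neural networks by learning activation functions," arXiv:2210.16222.

[10] A. Sinha, T. Mukherjee, and K. N. Chaudhury, "Stabilizing deep reconstruction operators with contractive anchoring," arXiv:2607.23341.

[11] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, vol. 84, 2022.

[12] A. Kumar, A. Levine, and S. Feizi, "Policy smoothing for provably robust reinforcement learning," *ICLR*, 2022.

[13] S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, and M. Lécuyer, "Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences," *NeurIPS*, 2024.

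[14] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," *AISec*, 2024.

[15] S. Asoodeh and M. Diaz, "Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses," arXiv:2305.09903.

[16] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*. Kluwer, 1996.

[17] P. W. Glynn, "Likelihood ratio gradient estimation for stochastic systems," *Commun. ACM*, vol. 33, 1990.
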